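# On the Near-Optimal Extractability of Deterministic Finite State Machines from Arbitrary Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any black-box language model can be compiled into a deterministic automaton that is almost as faithful as the best automaton with $k$ states. Given next-symbol queries to an arbitrary distribution on strings of length $n$, our algorithm returns a probabilistic deterministic finite automaton whose squared Hellinger distance to the model is at most $(1+\delta)\,\mathrm{opt}_k+\epsilon$. The running time and the output size are $N^{O(\delta^{-2}\log^2 n)}$, where $N=nk|\Sigma|/(\delta\epsilon)$. We obtain the same ratio for the classification error of a deterministic finite automaton extracted from an arbitrary recognizer, under any deterministic finite-state reference distribution.

**Résumé.** Nous montrons que tout modèle de langage accessible par requêtes se compile, en temps quasi polynomial, en un automate déterministe dont l'erreur vaut au plus $1+\delta$ fois celle du meilleur automate à $k$ états, plus $\epsilon$. Aucune hypothèse n'est faite sur le réseau.

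## Introduction

A deterministic automaton can be inspected and model-checked, while a recurrent neural network (RNN) in general cannot. Marzouk's thesis [1] therefore sets the goal of a *compiler* from networks to finite state machines. It proves that exact comparison of the two is undecidable, and it proposes to measure approximation under a reference language model. It then bounds the number of examples needed to select a good automaton, leaving aside the cost of finding one.

A trained network is rarely an exact automaton, so a compiler should be judged against the best small automaton for that network. The obstacle is that automata are built by merging states, and an imperfect network can mislead the merges at every position. The usual analysis adds these losses and multiplies the optimal error by the length $n$. For a network that is within one percent of a small automaton, such a guarantee is empty at length 100.

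We replace the factor $n$ by $1+\delta$, in two settings.

- **Language models (Theorem 3.6).** From any language model we extract a probabilistic deterministic finite automaton (PDFA). Its squared Hellinger distance to the model is at most $1+\delta$ times that of the best $k$-state PDFA, plus $\epsilon$.
- **Recognizers (Theorem 4.1).** From any recognizer we extract a deterministic finite automaton (DFA). Its error is at most $1+\delta$ times that of the best $k$-state DFA, plus $\epsilon$. The reference may be any unknown PDFA. For other references, an extra term measures their distance to a PDFA.

For fixed $\delta$ the time is quasi-polynomial in all parameters. So is the number of states of the output: we do not achieve $k$ states or polynomial time.

This work is organized in four parts. Section 1 fixes definitions. Section 2 states the problem and reviews earlier work. Section 3 gives the compiler for language models and its analysis. Section 4 treats recognizers.

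## 1 General Definitions and Notations

Throughout, $\Sigma$ is a finite alphabet, $n\ge2$, and $\delta,\epsilon\in(0,1]$. Arithmetic operations on reals, including square roots, have unit cost.

### 1.1 Language models

A *language model* is a distribution $P$ on $\Sigma^n$. Its *next-symbol oracle* receives a prefix $x$ of positive probability and returns the distribution of the next symbol. An RNN provides this oracle by a forward pass. With it we can sample continuations $y$ of $x$ and compute $P(y\mid x)$.

We compare distributions by the squared Hellinger distance
$$h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}=\tfrac12\|\sqrt P-\sqrt Q\|^2 .$$
It satisfies $h\le d_{TV}\le\sqrt{2h}$, where $d_{TV}$ is the total variation distance.

### 1.2 Finite state machines

**Definition 1.1.** A *layered PDFA* has states in layers $0,\dots,n$, with one initial state in layer $0$. A state $q$ in layer $i<n$ has an emission distribution $\pi_q$ on $\Sigma$ and, for every $\sigma\in\Sigma$, a successor $q\cdot\sigma$ in layer $i+1$. A *layered DFA* has no emissions, and its last layer is labelled by $0$ and $1$. The *width* is the size of the largest layer.

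An ordinary $k$-state machine run for $n$ steps is a layered machine of width at most $k$. Conversely, a layered machine of width $w$ is an ordinary acyclic machine with at most $(n+1)w$ states. We write
$$\mathrm{opt}_k(P)=\min\{h(P,Q): Q\text{ is a layered PDFA of width at most }k\}.$$

### 1.3 States as vectors

Let $E_i$ be the Euclidean space of real functions on $\Sigma^{n-i}$, so that $E_n=\mathbb R$. For $H\in E_i$ and a word $u$, define $H_u\in E_{i+|u|}$ by $H_u(y)=H(uy)$.

A prefix $x$ gives the unit vector $\rho_x=\sqrt{P(\cdot\mid x)}$. A state $q$ of a PDFA $Q$ gives the unit vector $g_q=\sqrt{Q(\cdot\mid q)}$, which satisfies
$$g_q(\sigma y)=\sqrt{\pi_q(\sigma)}\;g_{q\cdot\sigma}(y).\tag{1}$$
We identify a state with its vector. If $q$ is initial, then $h(P,Q)=1-\langle\sqrt P,g_q\rangle$.

## 2 The extraction problem

**Problem.** *Near-optimal extraction of a PDFA*
**Instance:** A next-symbol oracle for an arbitrary $P$, and parameters $n,k,\delta,\epsilon$.
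**Output:** A PDFA $\hat Q$ with $h(P,\hat Q)\le(1+\delta)\,\mathrm{opt}_k(P)+\epsilon$.

Tabulating $P$ takes time exponential in $n$, and enumerating machines takes time at least exponential in $k$. We know of no published solution that avoids both costs, even with $1+\delta$ replaced by a large constant.

### 2.1 Brief overview of earlier approaches

- **Clustering.** Quantizing or clustering hidden states [2] is the oldest approach. The methods surveyed in [1] have no guarantee relative to the best automaton.
- **Active learning.** Weiss, Goldberg and Yahav [3] adapt Angluin's $L^*$ algorithm [4] to extract DFAs and PDFAs. They do not bound the ratio to the best $k$-state machine.
- **Learning from samples.** PDFAs with distinguishable states can be learned from samples [5]. General PDFAs encode noisy parities [6], which is why queries are needed.
- **Low-rank models.** Kakade et al. [7] and Liu and Moitra [8] learn exactly low-rank distributions from conditional queries. Golowich, Liu and Shetty [9] allow approximately low logit rank, with polynomial amplification of the error. The outputs are not deterministic automata.
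- **Misspecified targets.** Rohatgi et al. [10] study the same ratio in squared Hellinger distance and show that next-token objectives lose a factor linear in the length. Matrix product states can be learned agnostically from copies of a quantum state [11], but they correspond to weighted automata, whose states are continuous vectors.

### 2.2 The approach of this work

We build the automaton backwards. Each state of the optimal machine should be fitted to an average of the vectors $\rho_x$ over the prefixes that reach it. We do not know these prefixes, so we try all averages of $t$ sampled vectors, as Inaba, Katoh and Imai [12] do for clustering. Used directly, this pays a sampling error at each of the $n$ layers. Two changes prevent that.

First, we fit a regularized *mixture* of states to each average. The loss then becomes quadratic in the sampling error. The tools here are Moreau–Nesterov smoothing [13] and the Frank–Wolfe method [14].

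Second, each average is derived from an earlier average along a bisection of the positions. A deviation of $P$ from the optimal machine is then charged about $\log n$ times instead of $n$ times. Binary-tree counters [15] use a similar accounting.

## 3 Extractability of PDFAs from arbitrary language models

Set
$$N=\frac{nk|\Sigma|}{\delta\epsilon},\quad d=\lceil\log_2n\rceil,\quad\beta=\frac\delta3,\quad t=\Big\lceil\frac{2d}{\beta^2}\Big\rceil,\quad T=t^d,$$
$$\eta=\frac{\beta\epsilon}{20n^2},\qquad\omega=\frac{\eta^2}{k},\qquad\zeta=\frac{\eta\omega^2}{11},\qquad s=\lceil N^C\rceil,$$
where $C$ is a large universal constant.

### 3.1 The extraction protocol

**Bisection.** Starting from $[0,n]$, split each interval $[a,b]$ with $b-a\ge2$ into $[a,m]$ and $[m,b]$, where $m=\lfloor(a+b)/2\rfloor$. Every $0<m<n$ is the split point of exactly one interval, and we call the left end $a$ of that interval the *parent* of $m$. Following parents leads to $0$ in at most $d$ steps.

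**Probes.** A *probe* is a sum $H=\sum_jc_j\rho_{x_j}$ with at most $T$ terms, positive coefficients, and prefixes of equal length. It is stored as its list of terms. Put $|H|=(\sum_jc_j^2)^{1/2}$. The $\rho_x$ are nonnegative unit vectors, so
$$|H|\le\|H\|\le T|H|.\tag{2}$$
The restriction $H_u$ is again a probe, with coefficients $c_j\sqrt{P(u\mid x_j)}$ and zero terms dropped.

We can sample $y$ with probability $H(y)^2/\|H\|^2$ by rejection. Choose $j$ with probability $c_j^2/|H|^2$, draw $y\sim P(\cdot\mid x_j)$, and accept with probability
$$\frac{H(y)^2}{T\sum_jc_j^2P(y\mid x_j)}.$$
This ratio is at most $1$ by Cauchy–Schwarz, and a trial succeeds with probability at least $1/T$. A prefix $u$ of the result has law $\|H_u\|^2/\|H\|^2$.

**The protocol** has three steps.

1. **Forward phase.** Let $\mathcal L_0=\{\sqrt P\}$. For $m=1,\dots,n-1$, with parent $a$, start from $\mathcal L_m=\{0\}$ and do the following for every nonzero $H\in\mathcal L_a$.
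   - Draw $s$ independent words $u\in\Sigma^{m-a}$ with law $\|H_u\|^2/\|H\|^2$.
   - Let $\mathcal B$ consist of $0$ and all probes $\gamma H_u$, where $u$ was drawn, $\gamma$ is an integer power of $1+\zeta$, and $\zeta/(2T)\le\gamma|H_u|/|H|\le T/\zeta$.
   - Add to $\mathcal L_m$ every average of $t$ elements of $\mathcal B$, repetitions allowed.

2. **Backward phase.** Let $\mathcal G_n=\{1\}$. Given the states $\mathcal G_{i+1}$, let $\mathcal V_i$ be the set of all states (1) with an arbitrary emission distribution and successors in $\mathcal G_{i+1}$. For $i=n-1,\dots,1$ and each $H\in\mathcal L_i$, approximately maximize
$$\langle H,G\rangle-\tfrac\beta2\|G\|^2\tag{3}$$
over $G\in\operatorname{conv}\mathcal V_i$, as in Lemma 3.2. Let $\mathcal G_i$ consist of all elements of $\mathcal V_i$ used in these solutions.

3. **Output.** Take as initial state a $g\in\mathcal V_0$ that maximizes $\langle\sqrt P,g\rangle$ to within $\eta$.

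Each step from a parent multiplies the number of terms by at most $t$, so all list elements are probes. The mixtures in step 2 only decide which states are kept. The output is a deterministic machine.

### 3.2 Analysis of the backward phase

Let $\psi_i(H)$ be the maximum of (3) over $\operatorname{conv}\mathcal V_i$, and let $\bar\psi_i(H)$ be its maximum over $\operatorname{conv}\mathcal G_i$.

**Lemma 3.1.** The function $\bar\psi_i$ is convex and $1$-Lipschitz. For every finitely supported random vector $K$,
$$\mathbb E\,\bar\psi_i(K)\le\bar\psi_i(\mathbb EK)+\frac1{2\beta}\,\mathbb E\|K-\mathbb EK\|^2 .$$

*Proof.* The function is a maximum of affine functions whose slopes have norm at most $1$. This gives the first claim. Let $G$ be the maximizer at $H$. By strong concavity, every feasible $G'$ satisfies
$$\langle H,G'\rangle-\tfrac\beta2\|G'\|^2\le\bar\psi_i(H)-\tfrac\beta2\|G'-G\|^2 .$$
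Add $\langle\Delta,G'\rangle=\langle\Delta,G\rangle+\langle\Delta,G'-G\rangle$ and maximize over $G'$. This gives
$$\bar\psi_i(H+\Delta)\le\bar\psi_i(H)+\langle\Delta,G\rangle+\|\Delta\|^2/(2\beta).$$
Take $H=\mathbb EK$ and $\Delta=K-H$, and average. ∎

**Lemma 3.2.** The protocol can be run in expected time $N^{O(td)}$, and its output has $N^{O(td)}$ states. With probability at least $1-\epsilon/2$, step 3 succeeds and
$$\bar\psi_i(H)\ge\psi_i(H)-\eta(1+\|H\|^2)\qquad(0<i<n,\ H\in\mathcal L_i).\tag{4}$$

*Proof.* Each set $\mathcal B$ has $O(s\zeta^{-1}\log(T/\zeta))=N^{O(1)}$ elements. Hence $|\mathcal L_m|\le N^{O(t)}|\mathcal L_a|$, and every list has size $N^{O(td)}$.

Inner products between states are computed exactly, layer by layer, from (1). If $g\in\mathcal G_{i+1}$ and $y$ has law $g(y)^2$, then $H(\sigma y)/g(y)$ has mean $\langle H_\sigma,g\rangle$ and second moment at most $\|H\|^2$. A median of means, with $N^{O(1)}$ draws per estimate, therefore gives all the numbers $\langle H_\sigma,g\rangle$ to within $\eta\|H\|/(4|\Sigma|)$, with probability at least $1-\epsilon/2$.

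Let $G$ be a given mixture of states. For $v\in\mathcal V_i$ with emission $\pi$ and successors $g^\sigma$,
$$\langle H-\beta G,v\rangle=\sum_\sigma\sqrt{\pi(\sigma)}\,\langle H_\sigma-\beta G_\sigma,g^\sigma\rangle .$$
Choose each $g^\sigma$ to maximize the estimated inner product, and call the resulting value $z_\sigma$. Take $\pi(\sigma)$ proportional to $\max(z_\sigma,0)^2$, or a point mass on the largest $z_\sigma$ if none is positive. This maximizes the estimated objective exactly, so it maximizes the true one to within $\xi=\eta\|H\|/2$. With $G=0$ it implements step 3.

For step 2, start from any $G^0\in\mathcal V_i$. Set $G^{j+1}=(1-\theta_j)G^j+\theta_jv^j$, where $\theta_j=2/(j+2)$ and $v^j$ is the state just described for $G=G^j$. Let $\Gamma_j$ be the optimality gap of $G^j$ in (3). Concavity and $\|v^j-G^j\|\le2$ give
$$\Gamma_{j+1}\le(1-\theta_j)\Gamma_j+\theta_j\xi+2\beta\theta_j^2 .$$
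By induction, $\Gamma_j\le\xi+8\beta/(j+2)$ for $j\ge1$. So $\lceil8/\eta\rceil$ iterations give (4), and each probe contributes $O(1/\eta)$ states. ∎

### 3.3 Analysis of the forward phase

Fix a layered PDFA $Q$ of width at most $k$. It appears only in the analysis.

Let $q$ be a state of $Q$ in layer $a$, let $b>a$, and let $H\in E_a$. Run $Q$ from $q$ for $b-a$ steps. It emits a word $u$ and reaches a state $r$. Define
$$X=\frac{H_u}{\sqrt{Q(u\mid q)}},\qquad A_{q,r}H=\mathbb E[X\mid r],\qquad D_{q,b}(H)=\|H\|^2-\mathbb E_r\|A_{q,r}H\|^2 .$$
The map $A_{q,r}$ is linear. The number $D_{q,b}(H)$ measures how much of $H$ the machine forgets between layers $a$ and $b$.

**Lemma 3.3.**

(a) $D_{q,b}$ is a quadratic form, and $\mathbb E\|X-A_{q,r}H\|^2\le D_{q,b}(H)\le\|H\|^2$. In particular, $\mathbb E_r\|A_{q,r}H\|\le\|H\|$.

(b) Let $a<m<b$, and let $p$ be the state of the run in layer $m$. Then $A_{q,r}H=\mathbb E[A_{p,r}A_{q,p}H\mid r]$, and
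$$D_{q,m}(H)+\mathbb E_p\,D_{p,b}(A_{q,p}H)\le D_{q,b}(H).$$

*Proof.* Part (a) follows from $\mathbb E\|X\|^2\le\sum_u\|H_u\|^2=\|H\|^2$.

For (b), write $u=u'u''$ with $|u'|=m-a$. Then $Q(u\mid q)=Q(u'\mid q)Q(u''\mid p)$, and $u'$ and $u''$ are independent given $p$. Hence $\mathbb E[X\mid p,r]=A_{p,r}A_{q,p}H$, which proves the identity. The left side of the inequality equals $\|H\|^2-\mathbb E\|A_{p,r}A_{q,p}H\|^2$, and Jensen's inequality finishes the proof. ∎

The lists need not contain the vectors $A_{q,p}H$. The next lemma shows that they support nearly unbiased estimates of these vectors, with small variance.

**Lemma 3.4.** With probability at least $1-\epsilon/2$, the following holds for every $0<m<n$ with parent $a$, every $H\in\mathcal L_a$, and every state $q$ in layer $a$. Let $p$ be the random state reached from $q$ in layer $m$, and put $M_p=A_{q,p}H$. For each $p$ there is a random element $K_p$ of $\mathcal L_m$, with mean $\tilde M_p$, such that:

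1. $\mathbb E_p\|\tilde M_p-M_p\|\le2\eta\|H\|$;
2. for each $p$, either $\tilde M_p=0$ or $\|\tilde M_p-M_p\|\le\eta\|H\|$;
3. $\mathbb E\|K_p-\tilde M_p\|^2\le D_{q,m}(H)/t+\eta\|H\|^2$, where the expectation is over $p$ and $K_p$.

*Proof.* The case $H=0$ is trivial. The estimates are homogeneous, so we write them for $\|H\|=1$.

If $p$ has probability less than $\omega$, put $K_p=0$. Such states have total probability at most $k\omega=\eta^2$. By Cauchy–Schwarz they contribute at most $\eta$ to item 1.

Now fix a state $p$ of probability at least $\omega$. Let $Q'$ be the law of $u$ given $p$, with expectation $\mathbb E'$. Then $\mathbb E'\|X\|^2\le1/\omega$.

*Rounding.* Call $u$ *good* if $Q'(u)>0$ and $\zeta\le\|X(u)\|\le1/\zeta$. For good $u$, put $\tilde X(u)=\gamma H_u$, where $\gamma$ is the largest power of $1+\zeta$ not exceeding $Q(u\mid q)^{-1/2}$. Otherwise put $\tilde X(u)=0$. By (2), $\tilde X(u)\in\mathcal B$ whenever $u$ is drawn. On the support of $Q'$ we have $\|\tilde X\|\le\|X\|$ and $\|\tilde X-X\|\le\zeta(1+\|X\|+\|X\|^2)$. Thus
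$$\|\mathbb E'\tilde X-M_p\|\le3\zeta/\omega .$$

*Reweighting.* Put $W(u)=Q'(u)/\|H_u\|^2$ for good $u$, and $W(u)=0$ otherwise. Then $W\le1/(\omega\zeta^2)$. Under the sampling law $\|H_u\|^2$, the vector $W\cdot(1,\tilde X,\|\tilde X\|^2)$ has norm at most $2/(\omega\zeta^4)$ and mean
$$\big(Q'(\text{good}),\ \mathbb E'\tilde X,\ \mathbb E'\|\tilde X\|^2\big).$$
Its average over the draws $u_1,\dots,u_s$ has expected deviation at most $2/(\omega\zeta^4\sqrt s)\le\zeta/2$. By the bounded differences inequality, the deviation is at most $\zeta$ except with probability $\exp(-\Omega(s\omega^2\zeta^{10}))$. The draws for each $(m,H)$ are fresh, so for large $C$ we may take a union bound over all $m,H,q,p$.

Define a law $\lambda$ on $\mathcal B$ by giving mass $W(u_j)/((1+\zeta)s)$ to $\tilde X(u_j)$ and the remaining mass to $0$. Its mean $\tilde M_p$ is within $2\zeta/\omega$ of $\mathbb E'\tilde X$. Therefore $\|\tilde M_p-M_p\|\le5\zeta/\omega\le\eta$, which gives items 1 and 2.

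*Variance.* The second moment of $\lambda$ is at most $\mathbb E'\|X\|^2+\zeta$. Its variance is therefore at most
$$\mathbb E'\|X\|^2-\|M_p\|^2+\zeta+2\|M_p\|\frac{5\zeta}\omega\ \le\ \mathbb E'\|X-M_p\|^2+\eta .$$
Let $K_p$ be the average of $t$ independent draws from $\lambda$. It belongs to $\mathcal L_m$, and its variance is $t$ times smaller. Averaging over $p$ and using Lemma 3.3(a) gives item 3. ∎

### 3.4 The approximation guarantee

Fix a run of the protocol in which the conclusions of Lemmas 3.2 and 3.4 hold. The lists and the functions $\psi_i,\bar\psi_i$ are now fixed. All remaining expectations are over runs of $Q$ and the auxiliary variables $K_p$. For $0\le\ell\le d$, put
$$\kappa_\ell=\frac{(1+1/t)^\ell-1}{2\beta},\qquad e_\ell=\frac{2(3^\ell-1)\eta}{\beta}.$$
The choice of $t$ gives $\kappa_\ell\le(\exp(\beta^2/2)-1)/(2\beta)\le\beta/2$.

**Proposition 3.5.** Let $[a,b]$ be an interval of the bisection with $b-a\le2^\ell$. For every $H\in\mathcal L_a$ and every state $q$ of $Q$ in layer $a$,
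$$\psi_a(H)\ \ge\ \mathbb E_r\,\bar\psi_b(A_{q,r}H)-\kappa_\ell D_{q,b}(H)-e_\ell(1+\|H\|^2).$$

*Proof.* Suppose first that $b=a+1$. For each $\sigma$ with $\pi_q(\sigma)>0$, let $G^\sigma\in\operatorname{conv}\mathcal G_b$ attain $\bar\psi_b(H_\sigma/\sqrt{\pi_q(\sigma)})$. Choose $G^\sigma$ arbitrarily for the other symbols. The vector $G(\sigma y)=\sqrt{\pi_q(\sigma)}\,G^\sigma(y)$ lies in $\operatorname{conv}\mathcal V_a$, as one sees by drawing the successors independently from these mixtures. Its value in (3) is $\mathbb E\bar\psi_b(X)$. By convexity this is at least $\mathbb E\bar\psi_b(A_{q,r}H)$.

Now assume the statement for $\ell$, and let $2\le b-a\le2^{\ell+1}$, with split point $m$. Take $M_p,K_p,\tilde M_p$ from Lemma 3.4. Write $D'=D_{q,m}(H)$ and $Z=1+\|H\|^2$.

*A bound on quadratic forms.* Let $\Theta_p$ be quadratic forms with $0\le\Theta_p\le\|\cdot\|^2$. Item 2 of Lemma 3.4 gives
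$$\Theta_p(\tilde M_p)\le\Theta_p(M_p)+2\eta\|H\|\|M_p\|+\eta^2\|H\|^2 .$$
Also $\mathbb E\Theta_p(K_p)=\mathbb E\Theta_p(\tilde M_p)+\mathbb E\Theta_p(K_p-\tilde M_p)$. With item 3 we obtain
$$\mathbb E\Theta_p(K_p)\le\mathbb E\Theta_p(M_p)+D'/t+4\eta\|H\|^2.\tag{5}$$
For $\Theta_p=\|\cdot\|^2$, the identity $\mathbb E\|M_p\|^2+D'=\|H\|^2$ shows that $\mathbb E(1+\|K_p\|^2)\le2Z$.

*The left half.* By induction,
$$\psi_a(H)\ge\mathbb E\bar\psi_m(M_p)-\kappa_\ell D'-e_\ell Z.\tag{6}$$

*The split point.* Replace $M_p$ by $\tilde M_p$ using the Lipschitz property, then by $K_p$ using Lemma 3.1, and apply (4). This gives
$$\mathbb E\bar\psi_m(M_p)\ge\mathbb E\psi_m(K_p)-2\eta\|H\|-\frac{D'/t+\eta\|H\|^2}{2\beta}-2\eta Z.\tag{7}$$

*The right half.* Each $K_p$ lies in $\mathcal L_m$, so the induction hypothesis applies to it. Using (5) with $\Theta_p=D_{p,b}$,
$$\mathbb E\psi_m(K_p)\ge\mathbb E\bar\psi_b(A_{p,r}K_p)-\kappa_\ell\big(\mathbb ED_{p,b}(M_p)+D'/t+4\eta Z\big)-2e_\ell Z.\tag{8}$$
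Here $K_p$ and $r$ are independent given $p$.

*The right endpoint.* We use in turn convexity in $K_p$, the Lipschitz property with Lemma 3.3(a), and convexity with Lemma 3.3(b):
$$\begin{aligned}\mathbb E\bar\psi_b(A_{p,r}K_p)&\ge\mathbb E\bar\psi_b(A_{p,r}\tilde M_p)\\&\ge\mathbb E\bar\psi_b(A_{p,r}M_p)-2\eta\|H\|\\&\ge\mathbb E\bar\psi_b(A_{q,r}H)-2\eta\|H\|.\end{aligned}\tag{9}$$

Combine (6)–(9). By Lemma 3.3(b), the terms involving $D$ sum to at most
$$\Big(\kappa_\ell+\frac{\kappa_\ell+1/(2\beta)}t\Big)D_{q,b}(H)=\kappa_{\ell+1}D_{q,b}(H).$$
Since $2\|H\|\le Z$, $\kappa_\ell\le1$ and $\beta\le1/3$, the other error terms sum to at most
$$\Big(3e_\ell+8\eta+\frac\eta{2\beta}\Big)Z\le\Big(3e_\ell+\frac{4\eta}\beta\Big)Z=e_{\ell+1}Z.\qquad∎$$

We can now prove the main result.

**Theorem 3.6.** Let $P$ be any distribution on $\Sigma^n$, given by its next-symbol oracle. In expected time $N^{O(\delta^{-2}\log^2n)}$, the protocol outputs a PDFA $\hat Q$ with $N^{O(\delta^{-2}\log^2n)}$ states. With probability at least $1-\epsilon$,
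$$h(P,\hat Q)\le(1+\delta)\,\mathrm{opt}_k(P)+\epsilon .$$

*Proof.* Lemma 3.2 gives the time and the size. Let $Q$ attain $h^*=\mathrm{opt}_k(P)$, and apply Proposition 3.5 to $[0,n]$, its initial state $q$, and $H=\sqrt P$.

The values $A_{q,r}H$ are now real numbers with mean $\sum_x\sqrt{P(x)Q(x)}=1-h^*$. Hence
$$D_{q,n}(H)\le1-(1-h^*)^2\le2h^*.$$
Since $\bar\psi_n(z)=z-\beta/2$, the proposition gives
$$\psi_0(\sqrt P)\ge1-\beta/2-(1+\beta)h^*-2e_d .$$

Let $G$ attain $\psi_0(\sqrt P)$, and put $z=\langle\sqrt P,G\rangle$. We have $\|G\|^2\ge z^2\ge2z-1$, so $\psi_0(\sqrt P)\le(1-\beta)z+\beta/2$. Comparing the two bounds,
$$1-z\le\frac{(1+\beta)h^*+2e_d}{1-\beta}\le(1+\delta)h^*+3e_d .$$
As $G\in\operatorname{conv}\mathcal V_0$, some state of $\mathcal V_0$ has inner product at least $z$ with $\sqrt P$. Step 3 loses at most $\eta$ more. Finally, $3^d\le3n^2$ gives $3e_d+\eta\le19n^2\eta/\beta\le\epsilon$. ∎

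**Note (restricted emissions).** The theorem remains true if the last position has its own alphabet and its emission must come from a given list of constant size, both in $\hat Q$ and in the competing machines. The linear maximization in Lemma 3.2 then tries each listed emission. The only other step involving emissions is the base case of Proposition 3.5, which uses those of $Q$.

### 3.5 Weaker oracles and strings of variable length

**Corollary 3.7.** Theorem 3.6 holds with $O(\epsilon)$ in place of $\epsilon$ in each of the following settings.

(a) The oracle returns only a random next symbol, as in [7, 8].

(b) $P$ is a distribution on $\Sigma^*$ with $P(|x|>n)\le\epsilon^2$, and the competitors are $k$-state PDFAs with stopping probabilities.

*Proof.* For all distributions $P,P',Q$, Cauchy–Schwarz gives
$$|h(P,Q)-h(P',Q)|\le\sqrt{2d_{TV}(P,P')}.\tag{10}$$

(a) We use a device of [8]. When a prefix is first queried, draw $s'$ next symbols and store their empirical distribution. This simulates the exact oracle of a random model $P'$. Coupling the two models symbol by symbol gives $\mathbb E\,d_{TV}(P,P')\le n\sqrt{|\Sigma|/s'}$. For $s'=\lceil n^2|\Sigma|/\epsilon^6\rceil$, the distance is at most $\epsilon^2$ with probability at least $1-\epsilon$. Run the protocol on $P'$ and use (10).

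(b) Let $\varphi$ truncate a string to length $n$, or pad it to that length with a new end marker. Let $\chi$ erase everything from the first end marker on. The image under $\varphi$ of a $k$-state PDFA has width at most $k+1$. Run the protocol on $\varphi P$ with this width, and return $\chi\hat Q$, which is a PDFA with stopping probabilities. Applying a map to both arguments cannot increase $h$, and $d_{TV}(P,\chi\varphi P)\le\epsilon^2$. Now use (10). ∎

### 3.6 Conclusion

The best machine with $\log k$ bits of memory is matched, up to a factor $1+\delta$, by an extracted machine with $O(\delta^{-2}\log^2n\log N)$ bits. The protocol also gives a lower bound. Since $h(P,\hat Q)$ can be estimated by sampling, a large value shows, with high confidence, that no $k$-state PDFA approximates the network well.

## 4 Learnability of recognizers by DFAs with a reference language model

We turn to the framework of [1, Section 4]. The target is an arbitrary recognizer $R:\Sigma^n\to\{0,1\}$, given by membership queries. The reference model $P$ is given by its next-symbol oracle. The loss of a DFA $\mathcal A$ is
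$$\mathrm{err}(\mathcal A)=P\{x:\mathcal A(x)\ne R(x)\}.$$
Let $\mathrm{err}_k$ be the least loss of a layered DFA of width at most $k$.

### 4.1 The learning protocol

Fix an integer $w\ge1$ and put $\alpha=\delta/4$. For $j\in\{0,1\}$, let $\nu_j$ be the distribution on $\{0,1,\bot\}$ with mass $\alpha$ on $j$ and mass $1-\alpha$ on $\bot$.

1. Form the language model $P^+(xy)=P(x)\,\nu_{R(x)}(y)$, of length $n+1$.
2. Run the protocol of Section 3 on $P^+$ with $(kw,\alpha,\alpha\epsilon/2)$ in place of $(k,\delta,\epsilon)$. Restrict the last emission to $\{\nu_0,\nu_1\}$.
3. Return the first $n+1$ layers of the resulting machine as a DFA $\hat{\mathcal A}$. A state in layer $n$ has label $j$ if it emits $\nu_j$.

**Theorem 4.1.** For every $R$ and $P$, this protocol runs in expected time $(Nw)^{O(\delta^{-2}\log^2n)}$. With probability at least $1-\epsilon$,
$$\mathrm{err}(\hat{\mathcal A})\le(1+\delta)\,\mathrm{err}_k+\frac{12}\delta\,\mathrm{opt}_w(P)+\epsilon .$$
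In particular, if $P$ is an unknown PDFA of width at most $w$, the loss is at most $(1+\delta)\,\mathrm{err}_k+\epsilon$.

*Proof.* A machine $Q^+$ with restricted last emission defines a distribution $Q$ on $\Sigma^n$ and a DFA $\mathcal A$. Write $h=h(P,Q)$ and $L=\mathrm{err}(\mathcal A)$. Since $\langle\sqrt{\nu_0},\sqrt{\nu_1}\rangle=1-\alpha$,
$$h(P^+,Q^+)=h+\alpha\sum_{x:\,\mathcal A(x)\ne R(x)}\sqrt{P(x)Q(x)} .$$
By Cauchy–Schwarz, the sum differs from $L$ by at most $\sqrt{2Lh}$. Also $\alpha\sqrt{2Lh}\le h+\alpha^2L/2$. Therefore
$$\alpha(1-\alpha/2)L\ \le\ h(P^+,Q^+)\ \le\ \alpha(1+\alpha/2)L+2h.\tag{11}$$

The product of an optimal width-$k$ DFA with an optimal width-$w$ PDFA for $P$ is a competing machine of width at most $kw$. Apply the upper bound in (11) to this product, then Theorem 3.6, and then the lower bound in (11) to the output. We get
$$\mathrm{err}(\hat{\mathcal A})\le\frac{(1+\alpha)\big(\alpha(1+\alpha/2)\,\mathrm{err}_k+2\,\mathrm{opt}_w(P)\big)+\alpha\epsilon/2}{\alpha(1-\alpha/2)} .$$
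For $\alpha=\delta/4\le1/4$, this is at most the stated bound. ∎

### 4.2 The role of the reference model

Some dependence on $P$ is necessary, by a standard argument [16]. Suppose that $\mathrm{NC}^1$ contains pseudorandom functions $f$ that are secure against quasi-polynomial time. By Barrington's theorem [17], a layered DFA of width $5$ computes $f(z)$ from polynomially many consecutive copies of $z$.

Let $P$ generate these copies for uniform $z$, and let $R$ apply $f$ to the first copy. Then $\mathrm{err}_5=0$, and both oracles can be simulated by queries to $f$. A quasi-polynomial learner with loss at most $1/3$ would predict $f$ on a fresh input, contradicting its security.

## Conclusion and Perspectives

A network does not have to be regular, stable or well clustered for near-optimal extraction to be possible. Queries suffice to compile it, in quasi-polynomial time, into a deterministic machine that competes with the best $k$-state one. Three questions remain open.

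- **Polynomial time and size.** One factor $\log n$ in our exponent comes from the depth of the bisection, and the other from the choice of $t$. We do not know whether a constant ratio is possible in polynomial time, or with polynomially many states in quasi-polynomial time.
- **Nondeterministic references.** A probabilistic finite automaton can be far from every small PDFA, and Theorem 4.1 then gives little.
- **Total variation.** If the best $k$-state PDFA is at total variation distance $\tau$, Theorem 3.6 gives distance $O(\sqrt{\tau+\epsilon})$. We do not know how to reach $O(\tau)+\epsilon$ with a PDFA as output.
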